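# Unbiased and Minimax-optimal Nonstationary Policy Evaluation for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the average reward of a $T$-round nonstationary policy can be estimated from $n$ logged contextual bandit records when importance weights may be unbounded. The answer depends only on $n/T$ and on the distribution of the *largest* weight the policy meets. For every such distribution on $[3,\infty]$ and every $T\ge2$, our upper and lower bounds agree up to an absolute constant. The evaluator needs no tuning and allows adaptive logging. A weighted version has zero bias whenever the logging policy covers the target, in place of the bias bound of Dudík, Erhan, Langford and Li. For weights with second moment at most $\omega$, the optimal error is of order $(\omega T^2/n)^{1/2}$. Their evaluator can have error of order $(\omega T^2/n)^{1/3}$ at every fixed acceptance rate.

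## 1 Introduction

A contextual bandit problem proceeds in rounds of three steps:

1. A context $x$ is drawn from an unknown distribution $D$.
2. A policy picks an action $a$ from a finite set $\mathcal A$.
3. A reward $r\in[0,1]$ is drawn from $D(\cdot|x,a)$ and shown to the policy.

A *nonstationary* policy $\pi$, such as a learning algorithm, bases its choice on earlier rounds as well as the current context. We want to estimate its value
$$V=\mathbf E_\pi\Big[\frac1T\sum_{t=1}^T r_t\Big]$$
from $n$ records $(x_k,a_k,r_k,p_k)$ collected by another policy, which chose $a_k$ with probability $p_k$. The *weight* of an action is its probability under $\pi$ divided by its logging probability. Large weights mark the actions about which the log says little.

We ask three things of an evaluator:

- *No bias*, provided that every action of the target could have been logged.
- *Optimal error*, whatever the tail of the weights.
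- *No tuning*, since that tail is rarely known.

**Existing Methods.** Earlier approaches meet these requirements only in part.

- Trajectory importance sampling [12] is unbiased. It multiplies $T$ weights, so its variance can be exponential in $T$.
- Replay [8] simulates $\pi$ by rejection sampling, which is exact given a uniform bound on the weights. Mandel et al. [10] use the data more efficiently through queues and per-state sampling. Nicol et al. [11] average replays over bootstrap resamples, and prove guarantees for fixed policies.
- DR-ns, due to Dudík, Erhan, Langford and Li [4, 5], is the closest work. It accepts records at a rate $1/M$ even when some weights exceed $M$. Theorem 1 of [4] bounds the resulting bias in total reward by $\frac{T(T+1)}2\cdot\frac{\varepsilon}{1-\varepsilon}$, where $\varepsilon=\varepsilon(M)$ is the target mass lost by clipping at $M$. The log supports at most about $n/(TM)$ disjoint runs, so the error guarantee for $V$ is
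$$\frac{T+1}2\cdot\frac{\varepsilon(M)}{1-\varepsilon(M)}+O\Big(\sqrt{TM/n}\Big).\tag{1.1}$$
- Sharp results exist for a single target distribution. Block and Polyanskiy [1] and Shin et al. [13] treat approximate sampling. Block and Shetty [2] characterize estimation of a normalizing constant by an *integrated coverage* functional, which we borrow. Applied to whole trajectories, these results again involve the product of the weights.

**Contributions.** In (1.1), a larger $M$ lowers the bias but leaves fewer runs. We show that this tradeoff can be avoided. We set the acceptance rate so low that the whole log yields about one run, and then replay that same log many times.

- A weighted average of the runs is exactly unbiased when the target is covered (Theorem 1).
- The plain average matches (1.1), up to constants, for all $M$ at once. Its second term gains a factor $\sqrt{\mathbf E\min\{1,W/M\}}$, where $W$ is the largest weight along a trajectory (Theorem 2).
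- The resulting rate is optimal for every distribution of $W$ on $[3,\infty]$, even among evaluators that know the mean rewards (Theorem 3). DR-ns with a fixed acceptance rate is polynomially worse (Proposition 2).

Sec. 2 describes the evaluator, Sec. 3 proves the upper bounds, and Sec. 4 shows that they are tight.

## 2 A Multi-pass Policy Evaluator

Throughout, $n\ge4T$ and
$$b=n/T,\qquad c=2/b\le1/2,\qquad \rho=\mathbf P[\mathrm{Bin}(n,c)\ge T].$$
Cantelli's inequality gives $1-\rho\le 2T/(2T+(T+1)^2)\le1/3$.

---

**Algorithm 1** Multi-pass replay, with $N\ge b$ passes

1. For $i=1,\dots,N$:
   - (a) $h\leftarrow\emptyset$, $L^{(i)}\leftarrow1$.
   - (b) For $k=1,\dots,n$, as long as $|h|<T$:
     - $\alpha\leftarrow c\,\pi(a_k|x_k,h)/p_k$ and $q\leftarrow\min\{\alpha,1/2\}$.
     - Draw a fresh $u_k\sim\mathrm{Uniform}[0,1]$.
     - If $u_k<q$, append $(x_k,a_k,r_k)$ to $h$ and multiply $L^{(i)}$ by $\alpha/q$.
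     - Otherwise, multiply $L^{(i)}$ by $(1-\alpha)/(1-q)$.
   - (c) Let $G^{(i)}$ be the average reward in $h$ if $|h|=T$, and $0$ otherwise.
2. Return
$$\hat V=\frac1{\rho N}\sum_iG^{(i)}\qquad\text{and}\qquad\hat V^{\mathrm w}=\frac1{\rho N}\sum_iL^{(i)}G^{(i)}.$$

---

A record may appear in many passes, but at most once in each. Averaging over passes integrates out the acceptance coins, in the spirit of Rao–Blackwellized rejection sampling [3]. Division by a binomial completion probability follows Mandel et al. [10].

The factor $L^{(i)}$ equals one unless some $\alpha$ exceeds $1/2$, and it may be negative. Similar corrections appear in rejection control [9] and in the weighted veto algorithm [7].

Most records require no call to $\pi$. If $\min\{u_k,1/2\}\,p_k>c$, the record is rejected and $L^{(i)}$ is unchanged. A call is therefore needed with probability at most $2c/p_k$, and $\mathbf E[1/p_k]\le|\mathcal A|$. With $N=\lceil b\rceil$, the expected total number of calls is $O(n|\mathcal A|)$.

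## 3 Analysis

### 3.1 Definitions and Notation

Contexts lie in a standard Borel space. An *event* is a triple $e=(x,a,r)$, and a *history* is a sequence of at most $T$ events. It is *complete* if it has length $T$. For incomplete $h$, let $\pi_h$ be the law of the next event under the target policy.

Let $e_k=(x_k,a_k,r_k)$, and let $\mathcal F_k$ be generated by the first $k$ records. Logging may be adaptive. The action $a_k$ is drawn from an $\mathcal F_{k-1}$-measurable kernel $\mu_k(\cdot|x_k)$, and $p_k=\mu_k(a_k|x_k)$. All these kernels belong to a family $\mathcal M$, which the evaluator need not know. We also write $\mu$ for the law of an event under the kernel $\mu$.

Define $w_\mu(h,e)=\pi(a|x,h)/\mu(a|x)\in[0,\infty]$, with $0/0=0$. For $w=w_\mu(h,\cdot)$ and $M>0$,
$$\min\{w,M\}\,d\mu=\min\{1,M/w\}\,d\pi_h,\qquad\int(w-M)_+\,d\mu\le\int(1-M/w)_+\,d\pi_h.\tag{3.1}$$
The last integral is the bias mass of [4] at acceptance rate $1/M$. Taking suprema over incomplete $h$ and $\mu\in\mathcal M$, put
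$$\varepsilon(M)=\sup_{h,\mu}\int(1-M/w)_+\,d\pi_h,\qquad\varepsilon(\infty)=\sup_{h,\mu}\pi_h(w=\infty).$$
The target is *covered* if $\varepsilon(\infty)=0$.

A *paired run* is a trajectory $e'_1,\dots,e'_T$ adapted to a filtration $(\mathcal H_t)$, together with $\mathcal H_{t-1}$-measurable kernels $\mu^{(t)}\in\mathcal M$. We require $e'_t$ to have law $\pi_{h_{t-1}}$ given $\mathcal H_{t-1}$, where $h_{t-1}=(e'_1,\dots,e'_{t-1})$. Its largest weight is
$$W=\max\Big\{1,\ \max_{t\le T}w_{\mu^{(t)}}(h_{t-1},e'_t)\Big\}.$$
With suprema over paired runs, define
$$\phi(M)=\sup\mathbf E\min\{1,W/M\},\qquad B(M)=\min\{\sup\mathbf P[W>M],\ T\varepsilon(M)\}.$$
Note that $B\le\phi$. For stationary logging the suprema disappear, and $W$ is just the largest weight in an online run of $\pi$, floored at one.

The function $\phi$ is nonincreasing and $M\phi(M)$ is nondecreasing, so $\phi$ is continuous. Also $\phi(M)\ge\min\{1,1/M\}$. Hence there is a unique $\Delta(b)\in(0,1]$ with
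$$\phi\big(b\,\Delta(b)\big)=\Delta(b),\tag{3.2}$$
and $\Delta(b)\ge b^{-1/2}$ for $b\ge1$. We call $\Delta(b)$ the *critical error*. Equation (3.2) is the integrated coverage criterion of [2], applied to $b$ samples and the weight $W$.

Finally, let $Q(h)$ be the expected average reward over all $T$ rounds when $\pi$ is continued from $h$. Set
$$U_k(h)=Q(h)\,\mathbf P[\mathrm{Bin}(n-k,c)\ge T-|h|],\qquad g_k(h,e)=U_k(h+e)-U_k(h),$$
where $h+e$ denotes concatenation. Then $U_k\in[0,1]$ and $U_0(\emptyset)=\rho V$, while $U_n(h)$ is the payoff in Step 1(c). For incomplete $h$, conditioning on one binomial trial gives
$$U_{k-1}(h)=U_k(h)+c\int g_k(h,e)\,\pi_h(de).\tag{3.3}$$
For complete $h$, the value $U_k(h)$ does not depend on $k$, and we set $g_k$ and all acceptance probabilities to zero.

### 3.2 Bias Analysis

**Theorem 1.** *The outputs of Algorithm 1 satisfy*
$$|\mathbf E\hat V-V|\le\tfrac32B(b/4),\qquad|\mathbf E\hat V^{\mathrm w}-V|\le3T\varepsilon(\infty)\,e^{4T\varepsilon(b/4)},$$
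$$\mathbf E|\hat V^{\mathrm w}-\hat V|\le\tfrac32\big(e^{4T\varepsilon(b/4)}-1\big).$$
*In particular, $\hat V^{\mathrm w}$ is exactly unbiased whenever the target is covered.*

To obtain $m$ runs, DR-ns must clip at a level of at most $b/m$. Here the level is $b/4$ however many passes we make. The weights $L^{(i)}$ then remove the remaining clipping bias, at an additional error of $O(T\varepsilon(b/4))$ whenever that quantity is at most one.

Let $\hat H_k$ and $L_k$ be the history and weight of one pass after $k$ records. Write $q_k(h)$ for the value of $q$ at record $k$ and history $h$. We compare this pass with a *repaired pass* $(H_k)$, which exists only in the analysis.

Fix $0<M\le b/4$. For incomplete $h$, let $w=w_{\mu_k}(h,\cdot)$ and define
$$\bar q_k(h)=c\min\{w(e_k),M\}\le q_k(h),\qquad\varepsilon_k(h)=\int(1-M/w)_+\,d\pi_h.$$
The repaired pass starts empty and uses the same coins $u_k$. From an incomplete $H_{k-1}=h$, it does one of three things:

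- If $u_k<\bar q_k(h)$, it appends $e_k$. This is a *logged move*.
- If $u_k>1-c\varepsilon_k(h)$, it appends a fresh draw from $(1-M/w)_+\,d\pi_h/\varepsilon_k(h)$. This is a *phantom move*.
- Otherwise it stays at $h$.

The first two cases are disjoint because $cM\le1/2$ and $c\le1/2$. Put $\gamma_k=\bar q_k(H_{k-1})$ if step $k$ is a logged move, and $\gamma_k=0$ otherwise. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and all coins and phantom draws through step $k$. Given $\mathcal G_{k-1}$, the event $e_k$ still has law $\mu_k$.

Three lemmas, proved in Appendix A, supply what we need.

**Lemma 1.** *The process $X_k=U_k(H_k)$ is a $(\mathcal G_k)$-martingale with mean $\rho V$. A phantom move occurs with probability at most $B(M)$, and $\mathbf E\max_k\gamma_k\le cM\phi(M)$.*

**Lemma 2.** *$\mathbf P[\hat H_n\ne H_n]\le2B(M)$. For $M=b/4$, the factor $2$ can be dropped.*

**Lemma 3.** *$\mathbf E|L_n-1|\le e^{4T\varepsilon(b/4)}-1$ and $|\mathbf E[L_nU_n(\hat H_n)]-\rho V|\le2T\varepsilon(\infty)\,e^{4T\varepsilon(b/4)}$.*

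*Proof of Theorem 1.* Take $M=b/4$. Lemmas 1 and 2 give $|\mathbf EU_n(\hat H_n)-\rho V|\le B(b/4)$. Dividing by $\rho\ge2/3$ proves the first claim. The other two follow in the same way from Lemma 3, since $0\le G^{(i)}\le1$. □

### 3.3 Error Analysis

All passes share one log, so they are dependent. Our main result shows that their average is accurate nonetheless.

**Theorem 2.** *For every $0<M\le b/4$,*
$$\mathbf E|\hat V-V|\le3B(M)+3\sqrt{\frac{TM\phi(M)}n}+\frac1{\sqrt N}.\tag{3.4}$$
*Consequently,*
$$\mathbf E|\hat V-V|\le7\,\Delta(n/T).$$

The algorithm does not depend on $M$. Since $B(M)\le T\varepsilon(M)$ and $\phi\le1$, inequality (3.4) recovers the best tuning of (1.1) up to a constant. The improvement in rate comes from the factor $\phi(M)$, through the next lemma.

**Lemma 4.** *$\mathrm{Var}\big(\mathbf E[X_n|\mathcal F_n]\big)\le\frac32\,\mathbf E\max_k\gamma_k$.*

The influence of a record on the average is its acceptance probability times its effect on a pass that accepts it. Because the payoff is bounded, these effects have a bounded expected sum of squares from any stopping time onward. The variance therefore involves only the maximum of the $\gamma_k$. The proof, in Appendix A, uses the stopping-time argument behind Carleson's embedding theorem [6].

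*Proof of Theorem 2.* Let $\hat Y=\mathbf E[U_n(\hat H_n)|\mathcal F_n]$ and $Y=\mathbf E[X_n|\mathcal F_n]$. Given the log, the $G^{(i)}$ are independent, lie in $[0,1]$ and have mean $\hat Y$. Lemmas 1, 2 and 4 give
$$\begin{aligned}\rho\,\mathbf E|\hat V-V|&\le\mathbf E|\rho\hat V-\hat Y|+\mathbf E|\hat Y-Y|+\mathbf E|Y-\rho V|\\&\le\frac1{2\sqrt N}+2B(M)+\sqrt{\tfrac32cM\phi(M)}.\end{aligned}$$
Substituting $c=2T/n$ and $\rho\ge2/3$ yields (3.4).

Now let $d=\Delta(b)$. If $d\le1/4$, take $M=bd$. Then $B(M)\le\phi(M)=d$, the square root in (3.4) equals $d$, and $N^{-1/2}\le b^{-1/2}\le d$. If $d>1/4$, use $|\hat V-V|\le3/2<7d$. □

The usual median device gives a confidence bound. Let $\ell\le b/4$ be an odd divisor of $n$, and run the algorithm on $\ell$ consecutive equal parts of the log. Given the earlier parts, each estimate errs by more than $56\Delta(b/\ell)$ with probability at most $1/8$. A union bound over majorities shows that the median $\hat V_{\rm med}$ satisfies
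$$\mathbf P\big[|\hat V_{\rm med}-V|>56\,\Delta(b/\ell)\big]\le2^\ell8^{-\ell/2}=2^{-\ell/2}.\tag{3.5}$$

### 3.4 Stable Policies

Theorem 2 allows a single event to determine the entire future of the policy. When no event matters that much, the same estimator avoids the factors of $T$ in (3.4). Let $\psi(M)=\sup_{h,\mu}\int\min\{w,M\}\,d\pi_h$.

**Proposition 1.** *Suppose that $|Q(h+e)-Q(h)|\le\Lambda/T$ for all $h$ and $e$. If $M\le b/4$ and $\varepsilon(M)\le1/4$, then*
$$\mathbf E|\hat V-V|\le4\Lambda\varepsilon(M)+2\Lambda\sqrt{\psi(M)/n}+3e^{-T/12}+N^{-1/2}.$$

A stationary policy has $\Lambda=1$. For $T\ge6\ln n$ and $N=n$, we then recover the usual bound for clipped importance sampling with all $n$ records. The proof is in Appendix B.

## 4 Optimality

We assume $T\ge2$ in this section.

### 4.1 A Matching Lower Bound

**Theorem 3.** *Let $\nu$ be any distribution on $[3,\infty]$ and let $\ell\ge1$. There are a stationary logging policy on four actions, a deterministic target policy, and two environments with the following properties.*

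- *The environments have the same context distribution and the same mean rewards.*
- *In both, the weights of the $T$ rounds are IID and $W\sim\nu$.*
- *Every estimator errs by at least $\Delta(b/\ell)/18$ with probability at least $e^{-\ell}/4$ in one of them.*
- *For $\ell=1$, every estimator has expected absolute error at least $\Delta(b)/40$ in one of them.*

Thus the minimax error over problems with $W\sim\nu$ lies between $\Delta(n/T)/40$ and $7\Delta(n/T)$. The dependence on confidence in (3.5) is also tight up to constants.

*Proof.* Let contexts be uniform on $(0,1)$ and put $w(x)=F^{-1}(x^T)$, where $F^{-1}$ is the quantile function of $\nu$. The logging policy plays each of the actions *probe*, $0$ and $1$ with probability $1/w(x)$, and otherwise plays *idle*. The target never idles. Its weights are therefore IID, and $W=w(\max_tx_t)\sim\nu$.

Let $d=\Delta(b/\ell)$, $M=bd/\ell$ and $f(x)=\min\{1,w(x)/M\}$. By (3.2),
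$$\int_0^1Tx^{T-1}f(x)\,dx=d.$$
Put $s=\lfloor T/2\rfloor$ and $\eta(x)=f(x)x^{T-s}$.

Action $1$ pays $1$, while $0$ and *idle* pay $0$. In environment $\pm$, a probe pays a fair coin in $\{0,1\}$ with probability $\frac12\pm\frac{\eta(x)}4$, and pays $\frac12$ otherwise. Its mean is $\frac12$ in both environments.

The target probes for $s$ rounds and then inspects the probe with the largest context. In all remaining rounds it plays $0$ if that probe paid $\frac12$, and plays $1$ otherwise. Hence
$$V_+-V_-=\frac{T-s}T\int_0^1sx^{s-1}\frac{\eta(x)}2\,dx=\frac{s(T-s)}{2T^2}\,d\ge\frac d9.$$

The KL divergence between the two laws of a probe's reward is
$$\frac\eta2\ln\frac{2+\eta}{2-\eta}\le\frac{\ln3}2\,\eta^2\le0.55\,\eta^2.$$
Let $P_\pm$ be the laws of the log. Since $f/w\le1/M$ and $2(T-s)\ge T-1$,
$$\mathrm{KL}(P_+\|P_-)\le0.55\,n\int_0^1\frac{\eta^2}w\,dx\le\frac{0.55\,n}M\int_0^1x^{T-1}f(x)\,dx=0.55\,\ell.$$

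Let $\tau$ be the total variation distance between $P_+$ and $P_-$. For any estimator, the two probabilities of erring by at least $d/18$ sum to at least $1-\tau$. The two expected errors sum to at least $(1-\tau)d/9$. The Bretagnolle–Huber inequality $1-\tau\ge\frac12e^{-\mathrm{KL}}$ gives the probability bound. For $\ell=1$, Pinsker's inequality $\tau\le\sqrt{\mathrm{KL}/2}<0.53$ gives the bound in expectation. Both inequalities can be found in [14, Ch. 2]. □

### 4.2 Rates under One-round Assumptions

The assumption in [4] concerns one round at a time. Under assumptions of this kind, the unbiased estimator is optimal too. The remaining proofs are in Appendix B.

**Corollary 1.** *Let $\xi$ be a random variable in $[3,\infty]$. Consider all problems with $\pi_h(w_\mu>y)\le\mathbf P[\xi>y]$ for every $y$, $h$ and $\mu\in\mathcal M$. Let $d$ solve (3.2) when $W$ is the maximum of $T$ independent copies of $\xi$. Over this class:*

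- *$\hat V$ has expected error at most $7d$;*
- *$\hat V^{\mathrm w}$ has expected error at most $20d$ if $d\le1/4$;*
- *every estimator has worst-case expected error at least $d/40$.*

If $\xi=\infty$ with probability $\varepsilon$, then $d\ge1-(1-\varepsilon)^T$. So for mass that is never logged, the order $\min\{1,T\varepsilon\}$ of the first term in (1.1) is unavoidable.

For $\beta>0$, let $\mathcal C(\beta,\omega)$ contain the problems with $\int w_\mu^\beta\,d\pi_h\le\omega^\beta$ for all $h$ and $\mu\in\mathcal M$. The case $\beta=1$ bounds the second moment of the weights under the logging policy.

**Corollary 2.** *Let $\omega\ge6\cdot2^{1/\beta}$ and $\theta=\omega T^{1+1/\beta}/n\le1/4$. The minimax expected error over $\mathcal C(\beta,\omega)$ is*
$$\Theta\big(\theta^{\min\{1/2,\ \beta/(1+\beta)\}}\big),$$
*with absolute constants. Both $\hat V$ and $\hat V^{\mathrm w}$ attain this rate, and $\hat V^{\mathrm w}$ is unbiased.*

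### 4.3 Comparison with DR-ns

On $\mathcal C(\beta,\omega)$, optimizing (1.1) gives the slower rate $\theta^{\beta/(2\beta+1)}$. A better analysis of that estimator cannot close the gap.

With a constant rate $1/M$, DR-ns accepts a record of weight $w$ with probability $\min\{1,w/M\}$. A run ends at the $T$-th acceptance. Its output $R$ is $1/M$ times the sum of doubly robust reward estimates over all records it has read. The estimator analyzed in [4, Sec. 3.2] averages $m$ consecutive runs, and we divide it by $T$.

**Proposition 2.** *Under the conditions of Corollary 2, there is a problem in $\mathcal C(\beta,\omega)$ on which this estimator, supplied with the exact mean rewards, has expected error at least*
$$\theta^{\beta/(2\beta+1)}/96$$
*for every fixed $M$ and $m$ that use at most $n$ records in expectation.*

For $\beta=1$ and small $\delta$, accuracy $\delta$ thus takes $\Theta(\omega T^2/\delta^2)$ records with Algorithm 1, and $\Omega(\omega T^2/\delta^3)$ with fixed-rate DR-ns.

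## 5 Conclusion and Future Work

In the minimax sense, evaluating a $T$-round policy from $n$ records behaves like one-round importance sampling with $n/T$ records and the largest weight of the trajectory. Repeated replay of a single log attains this rate, and reweighting the passes removes the clipping bias.

The results have limits. They require correct logged probabilities, and they control the absolute error of $\hat V^{\mathrm w}$, whose variance may be infinite. For adaptive logs, our suprema pair every history with every logging kernel, so they do not capture the self-evaluation property of DR-ns. Optimality is in the worst case over each class, and particular policies may be easier. Theorem 3 shows that a model of mean rewards cannot improve the worst-case rate. It would be interesting to know how much an approximate model of the full reward distribution can help.

## A Proofs of the Lemmas

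*Proof of Lemma 1.* Condition on $\mathcal G_{k-1}$, with $H_{k-1}=h$ incomplete. By (3.1), logged moves append an event according to the measure $c\min\{1,M/w\}\,d\pi_h$. Phantom moves contribute $c(1-M/w)_+\,d\pi_h$. Adding these,
$$\mathbf P[\text{step $k$ appends an event in }E\mid\mathcal G_{k-1}]=c\,\pi_h(E).\tag{A.1}$$
Together with (3.3), this makes $X_k$ a martingale, and $X_0=\rho V$.

Extend the log beyond $n$ using any fixed kernel in $\mathcal M$, and continue the repaired pass until it is complete. Let $k_t$ be the step of its $t$-th move. Let $\mathcal H_{t-1}$ be generated by the sets $\{k_t=k\}\cap A$ with $A\in\mathcal G_{k-1}$, and let $\mathcal H_T$ be the full $\sigma$-field. By (A.1), the appended events and the kernels $\mu^{(t)}=\mu_{k_t}$ form a paired run.

In this run, $\max_k\gamma_k\le c\min\{W,M\}$, whose mean is at most $cM\phi(M)$. A phantom move forces $W>M$. Moreover, each of the $T$ moves is a phantom with conditional probability at most $\varepsilon(M)$. These two observations give the bound $B(M)$. □

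*Proof of Lemma 2.* Let $\sigma$ be the first step at which either (i) a phantom move occurs, or (ii) $\bar q_k(H_{k-1})\le u_k<q_k(H_{k-1})$. The two passes agree before $\sigma$.

Given $\mathcal G_{k-1}$ with $H_{k-1}=h$ incomplete, (i) has probability $c\varepsilon_k(h)$. By (3.1), (ii) has probability at most
$$c\int(w-M)_+\,d\mu_k\le c\varepsilon_k(h).$$
Multiply by the indicator of $\{\sigma\ge k\}$, take expectations and sum over $k$. This shows that $\mathbf P[\sigma\le n]$ is at most twice the probability of a phantom move, and Lemma 1 applies. For $M=b/4$ we have $\bar q_k=q_k$, so (ii) is impossible. □

*Proof of Lemma 3.* Write $L_k=\prod_{j\le k}l_j$, with $l_j=1$ once the history is complete, and let $\varepsilon=\varepsilon(b/4)$. Condition on $\mathcal G_{k-1}$ and $e_k$, with $\hat H_{k-1}=h$ incomplete. Averaging over $u_k$ gives
$$\mathbf E_{u_k}|l_k-1|=2(\alpha-\tfrac12)_+,\qquad\mathbf E_{u_k}[l_kU_k(\hat H_k)]=U_k(h)+\alpha\,g_k(h,e_k).$$

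The first identity and (3.1) imply $\mathbf E\big[|l_k-1|\,\big|\,\mathcal G_{k-1}\big]\le2c\varepsilon$. Since $|L_k-1|\le\prod_{j\le k}(1+|l_j-1|)-1$,
$$\mathbf E|L_k-1|\le(1+2c\varepsilon)^k-1\le e^{4T\varepsilon}-1.$$

The second identity and (3.3) show that the conditional drift of $L_kU_k(\hat H_k)$ at step $k$ is
$$-cL_{k-1}\int_{\{w=\infty\}}g_k(h,e)\,\pi_h(de).$$
Its expected absolute value is at most $c\,\varepsilon(\infty)e^{4T\varepsilon}$. Sum over $k$ and use $nc=2T$. □

*Proof of Lemma 4.* Put $J_k=U_k(H_k)-U_k(H_{k-1})$, so that $|J_k|\le1$.

*Step 1: reduction to one pass.* Let $Y_k=\mathbf E[X_k|\mathcal F_k]$. By Lemma 1, this is an $(\mathcal F_k)$-martingale with constant $Y_0$. Let $\nu_{k-1}$ be the law of $H_{k-1}$ given $\mathcal F_{k-1}$. It is also the law given $\mathcal F_k$, since the logging policy never sees the randomness of the pass. Therefore
$$Y_k=A_k+\int\bar q_k(h)\,g_k(h,e_k)\,\nu_{k-1}(dh).$$
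Here $A_k$ collects $\int U_k\,d\nu_{k-1}$ and the contribution of phantom moves, and is $\mathcal F_{k-1}$-measurable. Orthogonality of martingale increments and Jensen's inequality give
$$\mathrm{Var}(Y_n)\le\sum_k\mathbf E\big[\bar q_k(H_{k-1})^2\,g_k(H_{k-1},e_k)^2\big]=\mathbf E\sum_k\gamma_kJ_k^2.\tag{A.2}$$
The equality holds because, given $\mathcal G_{k-1}$ and $e_k$, a logged move has probability $\bar q_k(H_{k-1})$.

*Step 2: the remaining sum of squares is bounded.* By (A.1), $J_k\neq0$ with conditional probability at most $c$. Cauchy–Schwarz then gives $\mathbf E[J_k|\mathcal G_{k-1}]^2\le c\,\mathbf E[J_k^2|\mathcal G_{k-1}]$. Since $X_k-J_k$ is $\mathcal G_{k-1}$-measurable and $c\le1/2$,
$$\mathbf E[J_k^2|\mathcal G_{k-1}]\le2\,\mathrm{Var}(X_k|\mathcal G_{k-1}).$$
The martingale $X$ takes values in $[0,1]$, so for every $j$,
$$\mathbf E\Big[\sum_{k\ge j}J_k^2\,\Big|\,\mathcal G_j\Big]\le1+2\,\mathrm{Var}(X_n|\mathcal G_j)\le\frac32.\tag{A.3}$$

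*Step 3: integration over levels.* For $y>0$, let $\tau_y$ be the first $k$ with $\gamma_k>y$. This is a stopping time, so (A.3) yields
$$\mathbf E\sum_kI(\gamma_k>y)J_k^2\le\sum_{j=1}^n\mathbf E\Big[I(\tau_y=j)\sum_{k\ge j}J_k^2\Big]\le\frac32\,\mathbf P\big[\max_k\gamma_k>y\big].$$
Integrating over $y$ and applying (A.2) completes the proof. □

## B Proofs of the Corollaries and Propositions

*Proof of Proposition 1.* Let $\delta(h,e)=Q(h+e)-Q(h)$, so that $\int\delta(h,\cdot)\,d\pi_h=0$. Let $\hat\nu_k$ be the law of $\hat H_k$ given the log, which is $\mathcal F_k$-measurable. Telescoping gives
$$\mathbf E[Q(\hat H_n)|\mathcal F_n]-V=\sum_k\int q_k(h)\,\delta(h,e_k)\,\hat\nu_{k-1}(dh).$$
Split $q_k=\bar q_k+(q_k-\bar q_k)$ and apply (3.1) to each term, conditionally on $\mathcal F_{k-1}$:

- The first part has mean at most $c\varepsilon(M)\Lambda/T$ in absolute value, and second moment at most $c^2\psi(M)\Lambda^2/T^2$.
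- The second part has expected absolute value at most $c\varepsilon(M)\Lambda/T$.

The centered first parts are martingale differences. The sum therefore has expected absolute value at most $4\Lambda\varepsilon(M)+2\Lambda\sqrt{\psi(M)/n}$.

An incomplete pass accepts each record with conditional probability at least $3c/4$. By Chernoff's bound, it ends incomplete with probability at most $\mathbf P[\mathrm{Bin}(n,3c/4)<T]\le e^{-T/12}$. The same bound holds for $1-\rho$. Hence
$$\mathbf E\big|U_n(\hat H_n)/\rho-Q(\hat H_n)\big|\le3e^{-T/12}.$$
Averaging $N$ passes adds an error of at most $N^{-1/2}$. □

*Proof of Corollary 1.* Conditioning round by round gives $\mathbf P[W\le y]\ge\mathbf P[\xi\le y]^T$ for every paired run. Thus $\Delta(b)\le d$, and Theorem 2 proves the first claim.

Suppose $d\le1/4$, and let $z=\mathbf P[\xi>b/4]\ge\varepsilon(b/4)$. Since $bd\le b/4$, the definition of $d$ gives $1-e^{-Tz}\le1-(1-z)^T\le d$. By Theorem 1 and convexity,
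$$\mathbf E|\hat V^{\mathrm w}-\hat V|\le\tfrac32\big((1-d)^{-4}-1\big)\le13d.$$

For the last claim, apply Theorem 3 with $\nu$ the law of the maximum of $T$ independent copies of $\xi$. The IID weights of that instance have the law of $\xi$. □

*Proof of Corollary 2.* Let $\beta'=\min\{\beta,1\}$ and $\zeta=\beta'/(1+\beta')$, which is the claimed exponent. Every paired run has $\mathbf EW^\beta\le1+T\omega^\beta\le2(b\theta)^\beta$. By Jensen's inequality,
$$\phi(M)\le\sup\mathbf E(W/M)^{\beta'}\le2(b\theta/M)^{\beta'}.$$
So (3.2) gives $\Delta(b)\le2\theta^\zeta$. Markov's inequality gives $\varepsilon(\infty)=0$ and $T\varepsilon(b/4)\le(4\theta)^\beta\le\min\{1,2\theta^\zeta\}$. Theorems 1 and 2 now yield both upper bounds and unbiasedness.

For the lower bound, take $v\ge1$ and put
$$y=b\theta v\ge6,\qquad\lambda=\frac1{2Tv^\beta}.\tag{B.1}$$
Let $\xi=y$ with probability $\lambda$, and $\xi=3$ otherwise. Then $\mathbf E\xi^\beta\le\omega^\beta/2+3^\beta\le\omega^\beta$. The maximum of $T$ copies equals $y$ with probability at least $1-e^{-T\lambda}\ge v^{-\beta}/3$. Its critical error $d$ thus satisfies $d\ge\frac13v^{-\beta}\min\{1,\theta v/d\}$, so
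$$d\ge\tfrac13\min\Big\{v^{-\beta},\ \sqrt{\theta v^{1-\beta}}\Big\}.$$
Choose $v=1$ if $\beta\ge1$, and $v=\theta^{-1/(1+\beta)}$ otherwise. Then $d\ge\theta^\zeta/3$, and Corollary 1 applies. □

*Proof of Proposition 2.* Use (B.1) with $v=\theta^{-1/(2\beta+1)}$, so that
$$v^{-\beta}=\sqrt{\theta v}=\theta^{\beta/(2\beta+1)}.$$
A context is *heavy* with probability $\lambda$ and carries an independent fair bit. Actions $0$ and $1$ are each logged with probability $1/y$ in heavy contexts and $1/3$ in the others. The remaining probability goes to an idle action. Action $1$ pays $1$ and the others pay $0$.

The target plays $0$ for $s=\lfloor T/2\rfloor$ rounds and then plays $Z$ in every remaining round. Here $Z=1$ if the first bit was $1$ and none of the first $s$ contexts was heavy, and $Z=0$ otherwise. This problem is in $\mathcal C(\beta,\omega)$, and $V=\frac{T-s}{2T}(1-\lambda)^s$.

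DR-ns accepts each record with probability
$$A=\frac\lambda{\max\{M,y\}}+\frac{1-\lambda}{\max\{M,3\}}\le\frac1M,$$
so the budget forces $m\le b/M$. Accepted contexts are IID, and are heavy with a probability $\lambda'\le\lambda$ given by
$$\frac{\lambda'}{1-\lambda'}=\frac\lambda{1-\lambda}\cdot\frac{\max\{M,3\}}{\max\{M,y\}}.$$
As $s\lambda\le1/4$, the values $Z_1,\dots,Z_m$ in the runs are IID Bernoulli variables with mean $p=\frac12(1-\lambda')^s\in[\frac14,\frac12]$.

With the exact reward function, each doubly robust estimate equals the reward of the target's current action. Hence
$$\mathbf E[R^{(i)}/T\mid Z_1,\dots,Z_m]=\kappa Z_i,\qquad\kappa=\frac{T-s}{TMA}\ge\frac{T-s}T\ge\frac12.$$
By Jensen's inequality, the expected error is at least $\mathbf E|\kappa\bar Z-V|$, where $\bar Z$ is the average of the $Z_i$.

If $M\le y/2$, then $\lambda'\le\lambda/(2-\lambda)\le2\lambda/3$. Using $s\ge T/3$, the error is at least
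$$\kappa p-V\ge\tfrac14\big[(1-\lambda')^s-(1-\lambda)^s\big]\ge\frac14\cdot\frac{s\lambda}3\cdot\frac34\ge\frac{v^{-\beta}}{96}.$$

If $M>y/2$, then $m\le2/(\theta v)$. Let $S=\sum_i(Z_i-p)$. Since $p(1-p)\ge3/16>1/6$, we have $\mathbf ES^4\le3(\mathbf ES^2)^2$. Hölder's inequality then gives $\mathbf E|S|\ge(\mathbf ES^2/3)^{1/2}\ge\sqrt m/4$. Therefore
$$\mathbf E|\kappa\bar Z-V|\ge\frac\kappa2\,\mathbf E|\bar Z-p|\ge\frac1{16\sqrt m}\ge\frac{\sqrt{\theta v}}{23}.\qquad\square$$
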